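# How to Infer Membership in the Original Training Set from Multiple Updated Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model updates are known to help membership-inference (MI) attacks against the examples that an update adds. We prove that they also expose the examples that were present from the start, even to an attacker who neither sees nor influences the new data. Consider least squares with $d$ Gaussian features and $n\gg d$ original examples, retrained $k$ times while the dataset doubles. Each model is safe on its own, but the sequence has a threshold at $k\approx(n/d)^2$. Below it, no attack beats random guessing. Above it, an attack with one query per model, no label and no reference data has accuracy tending to one. The sample size needed for privacy thus grows from $d$ to as much as $d^2$. For single-example updates we determine the limiting optimal ROC curve exactly, and give an attack that attains it. The leakage is inherent in near-optimal learning: one attack defeats every learner whose excess risk stays within a factor $1+o((d/n)^3)$ of the minimax risk, and a matching defense shows that the exponent $3$ is tight. The attack also succeeds against regularized logistic regression with non-Gaussian features and arbitrary labels.

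## 1 Introduction

A membership-inference (MI) attack decides whether a given record was used to train a model. Such attacks succeed against simple statistics [10, 13] and against neural networks [22]. Their theory also says when they fail. A mean or a least-squares fit with $d$ parameters hides its Gaussian training examples once their number $n$ is much larger than $d$.

Deployed models are retrained as data arrives. Jagielski, Wu, Oprea, Ullman and Geambasu [14] showed that an attacker can combine the scores of successive models to detect the examples that an update adds. They asked how the attacker's advantage grows with the number of updates, how scores should be combined, and which retraining strategy is safest.

This paper answers these questions for the *original* training set. For the running mean that motivates [14], the original examples face no additional risk, because later releases are functions of the first release and the new data. One might expect the same in general, since new data dilutes old data. For regression this is false.

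**Example 1.** Let $\theta_t$ be the least-squares fit to $t$ examples with standard Gaussian features and noise, and let $P_t$ be the inverse Gram matrix. Given the features, the prediction in a unit direction $\hat x$ has expected total squared movement
$$\mathbb E\sum_{t=n+1}^{N}\langle \hat x,\theta_t-\theta_{t-1}\rangle^2=\hat x^\top P_n\hat x-\hat x^\top P_N\hat x .$$
The quantity $1/(\hat x^\top P_t\hat x)$ is about $t-d$ in the direction of a non-member, and about $t$ in the direction of a member. So a member's prediction moves less, by a relative amount of order $d/n$. Watching $k$ updates measures the movement to relative precision $1/\sqrt k$, which is enough once $k\gg(n/d)^2$.

We prove four results.

1. **A threshold in the number of updates (Theorem 1).** The best MI accuracy on the original data tends to $1/2$ if $k\ll(n/d)^2$ and to $1$ if $k\gg(n/d)^2$.
2. **The optimal combination of scores (Theorem 2).** Suppose the dataset grows one example at a time to size $rn$. The optimal ROC curve converges to that of testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, where
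$$\mu^2=\frac{d^2}{2n}\cdot\frac{4r^3-4}{4r^3-1}.$$
An explicit weighted sum of squared, normalized score differences attains it.
3. **A tight trade-off for all learners (Theorem 3).** Every learner whose excess risk is at all times within a factor $1+\eta$ of optimal exposes the original data if $\eta\ll(d/n)^3$. Some such learner protects it if $\eta\gg(d/n)^3$.
4. **Logistic regression (Theorem 4).** The same number of updates suffices against a class of smooth convex losses, with no assumption on the labels.

## 2 Related Work

**Membership inference with model updates.** The attacks of [14], like the reconstruction attacks of [3, 21], target records that are added or removed. Fu et al. [11] infer when a record was present. Michel, Basu and Kaufmann [18] derive the optimal sequential test for Gaussian running means. They prove an isolation property: only the releases adjacent to the target's insertion matter, so the power does not depend on the number of releases. Our results show that this property fails for regression. Any bounded number of releases can be useless while the whole sequence is decisive.

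**Attacks on unchanged records.** Cohen, Kohen, Nissim and Stemmer [7] construct tasks in which an attacker who controls and deletes a few records can reconstruct the remaining ones. Our attacker controls nothing, the data is i.i.d., and the task is ordinary regression.

**Second-order information.** Covariance estimates are known to permit tracing [16]. Leverage governs the vulnerability of a record in a standalone linear model [8], and an attacker who is given the training Hessian can exploit it [23]. We show that updates reveal enough of this information to an outside observer. Loss trajectories of distilled models have been used as empirical attack features [17].

**Attacks on all accurate learners.** Robust tracing [10] applies to a single release, and the lower bounds of [15] for continual release use worst-case streams. Theorem 3 concerns population risk on i.i.d. data, in a regime where each optimal model is safe. Haghifam, Smith and Ullman [12] show that attacking a standalone mean can require many reference samples. The attack in Theorem 1 needs none.

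**Techniques.** Independence of least-squares increments is classical [4]. The identity in Example 1 is an instance of the equality between expected belief movement and uncertainty reduction [1]. Lemma 4 is a max-information argument [9]. Lemma 5 is a variant of known estimates for rank-one measurements [2, 5].

## 3 MI on the Original Training Set

### 3.1 Background

Examples $(x_i,y_i)$ are i.i.d., with $x_i\in\mathbb R^d$. Put $H_t=\sum_{i\le t}x_ix_i^\top$ and $P_t=H_t^{-1}$. In the *Gaussian model*, $x_i\sim\mathcal N(0,\Sigma)$ and $y_i=\langle\theta^*,x_i\rangle+\sigma\varepsilon_i$, where $\Sigma\succ0$, $\sigma>0$, and the $\varepsilon_i$ are independent standard Gaussians. The least-squares fit is $\theta_t=P_t\sum_{i\le t}x_iy_i$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The traceless part of a matrix is $M^\circ=M-(\operatorname{tr}M/d)I$. The standard Gaussian distribution function is $\Phi$. All limits are as $n\to\infty$, with the other parameters depending on $n$. Throughout,
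$$h=d/n\le 1/2 .$$

### 3.2 Threat Model

The learner receives an original dataset $D_0$ of $n$ examples, followed by $k$ batches of $m$ examples. Put $N=n+km$. After seeing $n+jm$ examples it publishes a parameter vector $f_j$. We write $\Delta_j=f_j-f_{j-1}$.

The attacker sees the published models and a target record. It does not see or choose any update data. Our impossibility results allow it to know the learning algorithm and the entire data distribution.

### 3.3 Formalization

**The experiment.** Draw a uniform bit $b$. If $b=1$, the target $(x,y)$ is a uniformly random element of $D_0$. If $b=0$, it is a fresh example. The attacker's *accuracy* is its probability of guessing $b$. We write $\hat x=x/|x|$.

**Schedules.** In the *doubling schedule*, $k$ is even and $km=n$. In the *streaming schedule*, $m=1$.

**Retraining methods.** *Full retraining* publishes $f_j=\theta_{n+jm}$. This is the SGD-Full strategy of [14], run to convergence. Their other strategy, SGD-New, computes $f_j$ from $f_{j-1}$ and the new batch, so it reveals no more about $D_0$ than $f_0$ does.

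## 4 Attack Algorithms

### 4.1 Three Attacks

Each attack combines the squared score differences $\langle x,\Delta_j\rangle^2$. None uses the label.

**MoveRatio** (doubling schedule). Compute
$$V_1=\sum_{j\le k/2}\langle x,\Delta_j\rangle^2,\qquad V_2=\sum_{j>k/2}\langle x,\Delta_j\rangle^2,$$
and answer IN if $V_1/V_2<2+h/2$. This queries each model once, at the target. It needs no knowledge of $\Sigma$, $\sigma$ or $\theta^*$.

The other two attacks use the parameter vectors, which $d$ queries reveal. They work in coordinates where the feature covariance is $I$.

**MoveAngle** (streaming schedule). With $r=N/n$, compute
$$Z=\sum_{t=n+1}^{N}w_t\left(1-\frac{d\,\langle\hat x,\Delta_{t-n}\rangle^2}{|\Delta_{t-n}|^2}\right),\qquad w_t=\frac13\left(\frac tn+\frac{2r^3n^2}{t^2}\right),$$
and answer IN if $Z$ exceeds a threshold.

**MoveDiff.** Compute
$$S=\sum_j\left(\langle x,\Delta_j\rangle^2-\frac{|x|^2|\Delta_j|^2}{d}\right),$$
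and answer IN if $S$ is below a threshold. The attack may also be run on a subsequence of the models.

### 4.2 Analytical Justification

**Lemma 1.** *In the Gaussian model, condition on all features and let $n\le t_0<\dots<t_K$. The increments $\theta_{t_j}-\theta_{t_{j-1}}$ and the last model $\theta_{t_K}$ are independent. Their laws are $\mathcal N(0,\sigma^2(P_{t_{j-1}}-P_{t_j}))$ and $\mathcal N(\theta^*,\sigma^2P_{t_K})$.*

*Proof.* The models are jointly Gaussian with mean $\theta^*$. For $s\le t$ their covariance is $\sigma^2P_sH_sP_t=\sigma^2P_t$. So each increment is uncorrelated with the model at its end and with all later models. ∎

For a single step, the Sherman–Morrison formula gives $\theta_t-\theta_{t-1}=\xi_tg_t$ and $P_{t-1}-P_t=g_tg_t^\top$, where
$$g_t=\frac{P_{t-1}x_t}{\sqrt{1+x_t^\top P_{t-1}x_t}},\qquad \xi_t=\frac{y_t-\langle\theta_{t-1},x_t\rangle}{\sqrt{1+x_t^\top P_{t-1}x_t}}.\tag{1}$$
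By Lemma 1, the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the features. Thus each update shows the attacker an unknown random vector multiplied by the inverse Gram matrix of the earlier data.

## 5 Analysis

We address four questions. Full proofs are in the appendices.

- **Q1:** How many updates expose the original training set?
- **Q2:** What is the best way to combine the scores?
- **Q3:** Can a different learner avoid the leakage?
- **Q4:** Does the attack extend beyond least squares?

### 5.1 Advantage from Multiple Updates

**Theorem 1.** *Consider full retraining in the Gaussian model with the doubling schedule.*

*(a) For every fixed $p$, the false-positive and false-negative rates of MoveRatio are $O((kh^2)^{-p})$.*

*(b) If $kh^2\to0$, every attack has accuracy at most $1/2+o(1)$. This also holds for any $k$ batches of unequal sizes with total size $n$.*

When $h\to0$, part (b) shows that any $o(h^{-2})$ of the models, chosen in advance, are jointly safe. If $kh^2\ge n^c$ for a constant $c>0$, part (a) shows that with high probability MoveRatio identifies all $n$ original examples at once.

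**Q1 answer:** The threshold is $k\approx(n/d)^2$. If the model is retrained after every example, the original data is safe for $n\gg d^2$ and exposed for $n\ll d^2$.

### 5.2 The Optimal Attack

**Theorem 2.** *Consider full retraining in the Gaussian model with the streaming schedule. Suppose $h\to0$, $r=N/n$ is bounded, and*
$$\frac{d^2}{2n}\cdot\frac{4r^3-4}{4r^3-1}\to\mu^2,\qquad 0<\mu<\infty .$$
*For every $\alpha\in(0,1)$, the largest true-positive rate at false-positive rate $\alpha$ converges to $\Phi(\Phi^{-1}(\alpha)+\mu)$. MoveAngle attains this curve in the limit.*

For $k\ll n$ the formula becomes $\mu^2\approx2kh^2$. So the new examples may be far fewer than the ones they expose.

*Proof sketch.* Adding the target shifts $H_n$ by $xx^\top$. We reveal to the attacker a Gram matrix that contains a chosen fraction of this shift. The remainder is visible only through the updates. This stronger experiment has an explicit density, and optimizing the fraction gives a bound that MoveAngle matches.

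**Q2 answer:** Square the normalized score differences and weight them by $t+2N^3/t^2$.

### 5.3 Impact of the Training Strategy

Take $\Sigma=I$ and $\sigma=1$, known to everyone. The minimax excess risk with $t$ examples is $d/(t-d-1)$, and least squares attains it [19]. Call a possibly randomized learner *$\eta$-optimal* if, for every $\theta^*$ and every $j$,
$$\mathbb E|f_j-\theta^*|^2\le(1+\eta)\,\frac{d}{n+jm-d-1}.$$

**Theorem 3.** *Consider the doubling schedule with $kh^2\to\infty$ and $0<\eta\le1$.*

*(a) Suppose $\eta/h^3\to0$. There is an instance of MoveDiff, depending only on $n,d,k,\eta$, such that for every $\eta$-optimal learner there is a $\theta^*$ at which it has accuracy $1-o(1)$. The same holds when $\theta^*$ is drawn from a sufficiently wide Gaussian prior that does not depend on the learner.*

*(b) Suppose $\eta/h^3\to\infty$. There is an $\eta$-optimal learner against which, for every $\theta^*$, every attack has accuracy at most $1/2+o(1)$.*

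The learner in (b) keeps the retrained model $\theta_t$ secret. It starts from $F_n=\theta_n$, computes
$$F_t=F_{t-1}+\frac{\xi_tx_t}{t}+\gamma\,\xi_t^2(\theta_{t-1}-F_{t-1}),\qquad \gamma=\frac1{n\sqrt{h\eta}},\tag{2}$$
and publishes $f_j=F_{n+jm}$. Each step moves along the new example and drifts slightly toward the retrained model. The randomness of the new example hides the drift.

**Q3 answer:** Protecting the original data costs a relative increase of order $(d/n)^3$ in excess risk. A hybrid of the two strategies of [14] achieves this order.

### 5.4 Logistic Regression

Call the features *regular* if they are centered, have covariance $I$ and sub-Gaussian norm at most a constant $\kappa$, and satisfy $\operatorname{Var}(x^\top Ex)\le\kappa\|E\|_F^2$ for all symmetric $E$. Independent standardized sub-Gaussian coordinates are an example.

Call a loss $\ell(u,y)$ *admissible* if its first three derivatives in $u$ are bounded by $1$ in absolute value, and $\min(|\ell'|,\ell'')$ has a positive lower bound on every bounded range of $u$, uniformly in $y$. The logistic loss with $y=\pm1$ is admissible.

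**Theorem 4.** *Fix $\lambda>0$ and an admissible loss. Let the features be regular, and let the label have any conditional distribution given the features. Suppose that for $t=n,\dots,n+k$ the learner publishes the minimizer of*
$$L_t(\theta)=\sum_{i\le t}\ell(\langle\theta,x_i\rangle,y_i)+\frac{\lambda n}{2}|\theta|^2 .$$
*If $k\le n$, $h\to0$ and $kh^2\to\infty$, then MoveDiff with a suitable threshold has accuracy $1-o(1)$.*

**Q4 answer:** The attack needs neither a quadratic loss, nor Gaussian features, nor a well-specified model.

## 6 Conclusions

Repeated retraining exposes records that no update touches, at sample sizes where an audit of any one model or pair of models would find nothing. Read backward, our sequence of models is exact unlearning of random examples. So Theorems 1, 2 and 4 also describe the risk that deletions pose to the remaining users.

Our results are asymptotic and assume no distribution shift. The impossibility results are proved only in the Gaussian model. The defense (2) uses knowledge of $\Sigma$ and $\sigma$, and it does not protect the newly added examples.

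## References

1. N. Augenblick, M. Rabin. Belief movement, uncertainty reduction, and rational updating. *Quarterly Journal of Economics*, 2021.
2. A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.
3. M. Bertran, S. Tang, M. Kearns, J. Morgenstern, A. Roth, Z. S. Wu. Reconstruction attacks on machine unlearning: simple models are vulnerable. NeurIPS 2024.
4. R. Brown, J. Durbin, J. Evans. Techniques for testing the constancy of regression relationships over time. *JRSS B*, 1975.
5. Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.
6. Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.
7. A. Cohen, R. Kohen, K. Nissim, U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697.
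8. V. Dorseuil, J. Atif, O. Cappé. Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919.
9. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
10. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
11. J. Fu, X. Deng, Y. Hong, W. H. Wang. Timing is everything: inferring temporal membership in continually updated models. arXiv:2611.05781.
12. M. Haghifam, A. Smith, J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458.
13. N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 2008.
14. M. Jagielski, S. Wu, A. Oprea, J. Ullman, R. Geambasu. How to combine membership-inference attacks on multiple updated models. arXiv:2205.06369.
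15. P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. arXiv:2112.00828.
16. G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
17. Y. Liu, Z. Zhao, M. Backes, Y. Zhang. Membership inference attacks by exploiting loss trajectory. CCS 2022.
18. T. Michel, D. Basu, E. Kaufmann. Sequential membership inference attacks. arXiv:2602.16596.
19. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.
20. R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
21. A. Salem, A. Bhattacharya, M. Backes, M. Fritz, Y. Zhang. Updates-Leak: data set inference and reconstruction attacks in online learning. USENIX Security 2020.
22. R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. IEEE S&P 2017.
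23. A. Suri, X. Zhang, D. Evans. Do parameters reveal more than loss for membership inference? arXiv:2406.11544.
24. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Tools

In the Gaussian model we take $\Sigma=I$ and $\sigma=1$. For Theorems 1 and 2 we also take $\theta^*=0$. This loses nothing, because least squares is equivariant and MoveRatio is invariant under these changes of coordinates. Let $X_0$ be the features of $D_0$. Constants $C$ may change from line to line. We use two standard facts.

**(F1)** For regular features and $u\ge\sqrt{d/t}$, we have $\Pr[\|H_t/t-I\|>C(u+u^2)]\le2e^{-tu^2}$ [24, Theorem 4.6.1].

**(F2)** For Gaussian features and $t\ge n-1$, the density of $H_t$ is proportional to $(\det H)^{(t-d-1)/2}e^{-\operatorname{tr}H/2}$. Its determinant is a product of independent $\chi^2_t,\dots,\chi^2_{t-d+1}$ variables, and $1/(v^\top P_tv)\sim\chi^2_{t-d+1}$ for a fixed unit vector $v$ [20, Chapter 3]. Every fixed moment of $\|tP_t\|$ is $O(1)$ [6].

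**Lemma 2.** *Let $n=t_0<\dots<t_K=2n$ have gaps $O(n/K)$. Put $\delta_j=\theta_{t_j}-\theta_{t_{j-1}}$ and $C_j=P_{t_{j-1}}-P_{t_j}$. For either value of $b$, any $\mathcal J\subseteq[K]$ and any fixed $p\ge2$,*
$$\Big\|\sum_{j\in\mathcal J}\big(\langle\hat x,\delta_j\rangle^2-\hat x^\top C_j\hat x\big)\Big\|_{L^p}=O\Big(\frac1{n\sqrt K}\Big).$$
*The trace and the Frobenius norm of $\sum_j(\delta_j\delta_j^\top-C_j)$ are $O_P(h/\sqrt K)$.*

*Proof.* Let $X_j$ be the feature matrix of the $j$th gap, and let $P=P_{t_{j-1}}$. The Woodbury identity gives
$$C_j=PX_j^\top(I+X_jPX_j^\top)^{-1}X_jP\preceq PX_j^\top X_jP.\tag{3}$$
Since $X_j$ is independent of $(P,x)$, the number $a_j=\hat x^\top C_j\hat x$ is at most $\|P\|^2$ times a $\chi^2_{t_j-t_{j-1}}$ variable. Its $L^p$ norm is therefore $O(1/(nK))$. Summing the same bound over a basis gives $\|\operatorname{tr}C_j\|_{L^p}=O(h/K)$.

Now condition on the features and the target. By Lemma 1, the first sum is a combination of independent centered $\chi^2_1$ variables with coefficients $a_j$. Its conditional $L^p$ norm is $O((\sum_j a_j^2)^{1/2})$. The trace and the Frobenius norm have conditional second moments at most $3\sum_j(\operatorname{tr}C_j)^2$. Minkowski's inequality finishes the proof. ∎

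The next two lemmas assume that $h\to0$ and that the published models depend on $D_0$ only through $(X_0,\theta_n)$. Full retraining and the learner (2) both have this property.

**Lemma 3.** *Every attack can be replaced by one that ignores the target's label, changing its error rates by $o(1)$.*

*Proof.* Given $X_0$, the Gaussian variables $\varepsilon_i$ and $\theta_n$ have mutual information $-\frac12\log(1-x_i^\top P_nx_i)$. This tends to zero in probability, since $\mathbb E\,x_i^\top P_nx_i=h$. By Pinsker's inequality, replacing the noise in the label shown to the attacker by fresh noise changes its view by $o(1)$ in total variation. The attacker can generate that label itself. ∎

**Lemma 4.** *Let $\mathbb P$ and $\mathbb Q$ be laws on a space carrying $X_0$ and the published sequence $f$. Suppose $(X_0,f)$ has its true law under $\mathbb P$. Suppose that under $\mathbb Q$, $X_0$ has its true law and is independent of $f$. If $(\log\frac{d\mathbb P}{d\mathbb Q})_+=o_P(n)$ under $\mathbb P$, then every attack has accuracy at most $1/2+o(1)$. In particular, $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(n)$ suffices.*

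*Proof.* By Lemma 3, consider a test $\varphi(x,f)\in[0,1]$. Put
$$G=\frac1n\sum_{i\le n}\varphi(x_i,f)-\mathbb E_{x'}\varphi(x',f),$$
where $x'$ is fresh. The accuracy is $(1+\mathbb E_{\mathbb P}G)/2$. For fixed $\epsilon>0$, Hoeffding's inequality gives $\mathbb Q[G>\epsilon]\le e^{-2n\epsilon^2}$. Hence
$$\mathbb P[G>\epsilon]\le e^{-n\epsilon^2}+\mathbb P\Big[\log\tfrac{d\mathbb P}{d\mathbb Q}>n\epsilon^2\Big]\to0 .$$
The last claim follows from $\mathbb E_{\mathbb P}(\log\frac{d\mathbb P}{d\mathbb Q})_+\le\mathrm{KL}(\mathbb P\|\mathbb Q)+1$. ∎

Define $Q(x)=(xx^\top)^\circ$ and $Q_i=Q(x_i)$. The MoveDiff statistic is then $S=\langle Q(x),\sum_j\Delta_j\Delta_j^\top\rangle$. Also define
$$\|E\|_h=\|E\|_F+\sqrt h\,\|E\|_* .$$

**Lemma 5.** *Let the features be regular and $N\le2n$.*

*(a) There is a random variable $\Lambda$ with $\mathbb E\Lambda=O(1)$ such that $\sum_{i\le N}|\langle Q_i,E\rangle|\le n\Lambda\|E\|_h$ for all symmetric $E$. Consequently, if $E$ is any function of the training data and the learner's coins, then $\langle Q(x),E\rangle=O_P(\|E\|_h)$ for either value of $b$.*

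*(b) If $hd\ge1$, then, with suprema over $\omega\in[-1,1]^N$,*
$$\mathbb E\sup_\omega\Big\|\sum_i\omega_iQ_i\Big\|_F=O(d\sqrt n),\qquad \mathbb E\sup_\omega\sum_i\Big|\sum_{l\ne i}\omega_l\langle Q_i,Q_l\rangle\Big|=O(dn^{3/2}).$$

*Proof.* (a) For fixed $E$, the variable $\langle Q(x),E\rangle=x^\top E^\circ x$ has mean zero, so its expected absolute value is at most $\sqrt\kappa\|E\|_F$. Let $s_i$ be independent random signs. Symmetrization and contraction give
$$\mathbb E\sup_{\|E\|_*\le1}\sum_i\big(|\langle Q_i,E\rangle|-\mathbb E|\langle Q_i,E\rangle|\big)\le2\,\mathbb E\Big\|\sum_is_iQ_i\Big\|=O(\sqrt{nd}).$$
The last step applies (F1) to the examples of each sign. This proves the inequality, since $\sqrt{nd}=n\sqrt h$. The consequence follows from Markov's inequality, over the random index if $b=1$ and over the fresh target if $b=0$.

(b) Apply (a) to $E=V=\sum_i\omega_iQ_i$. This gives $\|V\|_F^2\le n\Lambda(1+\sqrt{hd})\|V\|_F$, which is the first bound.

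For the second, let $\mathcal I$ be a uniformly random subset of $[N]$. Each ordered pair $i\ne l$ has $i\in\mathcal I$ and $l\notin\mathcal I$ with probability $1/4$. So it suffices to bound $\mathbb E\sup_\omega\sum_{i\in\mathcal I}|\langle Q_i,V_\omega\rangle|$ for each fixed $\mathcal I$, where $V_\omega=\sum_{l\notin\mathcal I}\omega_lQ_l$. Condition on the features outside $\mathcal I$, and symmetrize and contract again. The resulting bound is
$$N\sqrt\kappa\;\mathbb E\sup_\omega\|V_\omega\|_F+2\sum_{l\notin\mathcal I}\mathbb E\Big|\Big\langle Q_l,\sum_{i\in\mathcal I}s_iQ_i\Big\rangle\Big| .$$
Both terms are $O(dn^{3/2})$, by the first bound and independence. ∎

## Appendix B: Proof of Theorem 1

### B.1 The attack

Put $q_t=\hat x^\top P_t\hat x$. If $b=0$, then $1/q_t\sim\chi^2_{t-d+1}$. If $b=1$, let $P_t'$ be the inverse Gram matrix without the target. Sherman–Morrison and (F2) give
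$$1/q_t=|x|^2+1/(\hat x^\top P_t'\hat x)\sim\chi^2_t .$$
Put $a=n-(1-b)d\in[n/2,n]$. In both cases $1/q_t=a+(t-n)$ up to an error whose $L^{2p}$ norm is $O(\sqrt n)$.

Fix a small constant $\epsilon>0$. By Lemma 2, Markov's inequality and $k\le n$, the following hold except with probability $O((kh^2)^{-p})$:
$$\left|\frac{nV_1}{|x|^2}-\Big(\frac na-\frac n{a+n/2}\Big)\right|\le\epsilon h,\qquad \left|\frac{nV_2}{|x|^2}-\Big(\frac n{a+n/2}-\frac n{a+n}\Big)\right|\le\epsilon h .$$
The two main terms lie in $[1/6,1]$, and their ratio is
$$1+\frac na=2+(1-b)\frac{h}{1-h}.$$
For small enough $\epsilon$, $V_1/V_2$ is within $h/4$ of this ratio, so MoveRatio is correct. ∎

### B.2 The converse

Let $n=t_0<\dots<t_k=N=2n$ be the release times, and let $X_j$ be the feature matrix of batch $j$. We define three laws on the features, auxiliary vectors $w_j$, and $\theta_N$. Under each law the models are determined by $\theta_N$ and
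$$\Delta_j=P_{t_{j-1}}X_j^\top w_j .$$

- Under $\mathbb P$, the features are standard Gaussian. Given them, $w_j\sim\mathcal N(0,(I+X_jP_{t_{j-1}}X_j^\top)^{-1})$ and $\theta_N\sim\mathcal N(0,P_N)$ are independent. By Lemma 1 and (3), the features and models have their true joint law.
- Under $\mathbb M$, the features are standard Gaussian, and $w_j\sim\mathcal N(0,I)$ and $\theta_N\sim\mathcal N(0,I/n)$ are independent of everything else. Then $z_j=X_j^\top w_j/|w_j|$ is standard Gaussian. It is independent of $w_j$, of the component of $X_j$ orthogonal to $w_j$, and of earlier batches.
- The law $\mathbb Q$ is generated in the same way as $\mathbb M$, except that $z_j=M_jz_j'$. Here $M_j=H_{t_{j-1}}/t_{j-1}$ and $z_j'$ is a fresh standard Gaussian.

Under $\mathbb Q$ we have $\Delta_j=|w_j|z_j'/t_{j-1}$, so the models are independent of $X_0$.

Let $\mathcal G$ be the event that $\|H_{t_j}/t_j-I\|\le0.1$ for all $j$. Since $h\to0$ and $k\le n$, (F1) gives $\mathbb P[\mathcal G]\to1$. On $\mathcal G$ the exponential factors in $d\mathbb P/d\mathbb M$ are at most one. The determinants telescope, so
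$$\frac{d\mathbb P}{d\mathbb M}\le\Big(\frac{\det H_N}{\det H_n}\Big)^{1/2}\det(H_N/n)^{1/2}\le e^{d}.$$

Next, $d\mathbb M/d\mathbb Q$ is a product of Gaussian density ratios, one for each $z_j$. Suppose $\|M_j-I\|\le0.1$, and let $\nu_i$ be the eigenvalues of $M_j$. The conditional $\mathbb M$-expectation of the $j$th ratio is
$$\prod_i\frac{\nu_i^2}{\sqrt{2\nu_i^2-1}}\le\exp\big(C\|M_j-I\|_F^2\big).$$
Put $\Psi=\sum_j\|M_j-I\|_F^2$. Iterated conditioning gives $\mathbb E_{\mathbb M}[\mathbf 1_{\mathcal G}e^{-C\Psi}\frac{d\mathbb M}{d\mathbb Q}]\le1$, and therefore
$$\mathbb E_{\mathbb P}\Big[\mathbf 1_{\mathcal G}\,e^{-C\Psi}\,\frac{d\mathbb P}{d\mathbb Q}\Big]\le e^{2d}.$$
Thus $\log\frac{d\mathbb P}{d\mathbb Q}\le C\Psi+2d+\sqrt n$ with $\mathbb P$-probability $1-o(1)$. Finally, $\mathbb E_{\mathbb P}\Psi\le kd(d+1)/n=o(n)$, so Lemma 4 applies. ∎

## Appendix C: Proof of Theorem 2

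The hypotheses give $k=O(n)$ and $kh^2=\Theta(1)$. Hence $k\to\infty$ and $n=O(d^2)$. We may assume $\big||x|^2/d-1\big|\le d^{-1/4}$, which fails with probability $o(1)$. For features other than the target, put $\zeta_i=\langle\hat x,x_i\rangle^2-1$. These are independent centered $\chi^2_1$ variables.

### C.1 No attack does better

**An interpolation.** Drop the label by Lemma 3, and fix $x$. For $s\in[0,1]$, define $\mathbb P_s$ by setting $H_n=W+sxx^\top$, where $W$ is the Gram matrix of $n-1$ standard Gaussians. New features are standard Gaussian. The models are generated from $\theta_N\sim\mathcal N(0,P_N)$ and the increments $\xi_tg_t$, with independent standard Gaussian $\xi_t$.

Then $\mathbb P_1$ is the case $b=1$. The law $\mathbb P_0$ differs from the case $b=0$ only by one missing original example. By (F2), the likelihood ratio between the two Gram matrices is proportional to $\sqrt{\det W}$. Its second moment is
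$$\prod_{i=1}^d\frac{\mathbb E\chi^2_{n-i}}{(\mathbb E\chi_{n-i})^2}=1+O(h).$$
So $\mathbb P_0$ is within $o(1)$ of the case $b=0$ in total variation.

Put
$$I_0=\frac{d^2}{2n},\qquad I_1=\frac{2d^2(r^3-1)}{3n},\qquad\beta=\frac{I_1}{I_0+I_1}.$$
Give the attacker $U=W+\beta sxx^\top$, all the $g_t$, and $\theta_N$. This can only help, since it can generate the $\xi_t$ itself.

**The score.** Hold these observations fixed and vary $s$. Then
$$W=U-\beta sxx^\top,\qquad H_n=U+(1-\beta)sxx^\top,\qquad P_t=P_n-\sum_{n<i\le t}g_ig_i^\top .$$
With $v=P_nx$ and $u_t=H_tv$, it follows that
$$\partial_sP_t=-(1-\beta)vv^\top,\qquad\partial_sH_t=(1-\beta)u_tu_t^\top .$$

Given $H=H_{t-1}$, inverting (1) gives $x_t=Hg_t/\sqrt D$ with $D=1-g_t^\top Hg_t$. The Jacobian is $D^{-(d+2)/2}\det H$. So the conditional log-density of $g_t$ is, up to a constant,
$$\log\det H-\frac{d+2}2\log D-\frac{|Hg_t|^2}{2D}.$$
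Differentiate this expression, the Wishart log-density of $W$, and the Gaussian log-density of $\theta_N$. Using $\langle u_{t-1},g_t\rangle/\sqrt D=\langle v,x_t\rangle$, the joint density $p_s$ has score
$$\partial_s\log p_s=\beta T_0+(1-\beta)\Big(\sum_{t=n+1}^NT_t+T_*\Big),$$
where
$$T_0=\tfrac12|x|^2-\tfrac{n-d-2}{2}\,x^\top W^{-1}x,\qquad T_*=\tfrac12\big(\langle u_N,v\rangle-\langle u_N,\theta_N\rangle^2\big),$$
$$T_t=\langle u_{t-1},v\rangle-\langle u_{t-1},x_t\rangle\langle v,x_t\rangle+\tfrac12\langle v,x_t\rangle^2\big(d+2-|x_t|^2\big).$$

**Its limit.** By (F2), $T_0=\frac{|x|^2}2\big(1-\frac{n-d-2}{\chi^2_{n-d}}\big)$. So $T_0$ is centered and asymptotically normal, with variance $(1+o(1))I_0$.

Each $T_t$ has conditional mean zero. By (F1) and (F2), uniformly in $s$ and $t$, the vectors $nv-x$ and $u_{t-1}-(t/n)x$ have length $O(\sqrt{hd})$ in every fixed $L^p$. Hence
$$\mathbb E\|u_{t-1}v^\top-txx^\top/n^2\|_F^2=O(h^3).$$
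The last term of $T_t$ has second moment $O(d^3/n^4)$. Martingale differences are orthogonal and $kh^2=O(1)$, so
$$\sum_tT_t=-\frac{|x|^2}{n^2}\sum_tt\,\zeta_t+o(1)\quad\text{in }L^2 .$$
The sum on the right is independent of $T_0$ and asymptotically normal, with variance $(1+o(1))I_1$. Also $\mathbb ET_*^2=O(h^2)$. Finally,
$$\beta^2I_0+(1-\beta)^2I_1=\frac{I_0I_1}{I_0+I_1}=\frac{d^2}{2n}\cdot\frac{4r^3-4}{4r^3-1}\to\mu^2 .$$
So the score has bounded second moment and converges in law to $\mathcal N(0,\mu^2)$, uniformly in $s$. It can therefore be coupled to such a Gaussian with $L^1$ error $o(1)$.

**From the score to the ROC curve.** For fixed observations, $p_s$ is smooth on the interval of $s$ where it is positive. It tends to zero if $W$ becomes singular. It also tends to zero if $P_N$ becomes singular, because of the factor $e^{-\operatorname{tr}H_N/2}$. Since the score is integrable, Fubini's theorem shows that $\pi(s)=\mathbb E_s\varphi$ is absolutely continuous for every test $\varphi$, with $\pi'(s)=\mathbb E_s[\varphi\,\partial_s\log p_s]$.

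Among $[0,1]$-valued variables with a given mean, the indicator of an upper tail has the largest covariance with a Gaussian. Thus, uniformly in $s$ and $\varphi$,
$$\pi'(s)\le\mu\,\Phi'\big(\Phi^{-1}(\pi(s))\big)+o(1).$$
Without the error term, the corresponding equation has the solution $\Phi(\Phi^{-1}(\alpha)+\mu s)$ starting from $\alpha\in(0,1)$. Its right side is locally Lipschitz on $(0,1)$. By Grönwall's inequality, $\pi(0)\le\alpha$ implies
$$\pi(1)\le\Phi(\Phi^{-1}(\alpha)+\mu)+o(1).$$
Monotonicity and continuity make this uniform over $\alpha\in[0,1]$. The curve is concave in $\alpha$, so the bound survives averaging over $x$. ∎

### C.2 MoveAngle attains the bound

By (1), $Z=-\sum_tw_tY_t$, where
$$Y_t=\frac{d\,\langle\hat x,P_{t-1}x_t\rangle^2}{|P_{t-1}x_t|^2}-1 .$$
Let $B_t$ be the sum of $\zeta_i$ over $i\le t$, omitting the target. Fix $t$ and write $P=P_{t-1}$. Let $H'$ be $H_{t-1}$ with the target omitted, and put $P'=(H')^{-1}$ and $V=H'/t-I$.

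By (F1) and $n=O(d^2)$, with probability $1-o(1)$ we have $\|V\|\le C\sqrt h$ for all $t$. We work on this event at each step. It depends on neither $x_t$ nor $\hat x$. Let $\mathbb E_t$ denote expectation over $x_t$ given the past and the target.

The matrix $(tP)^2$ has eigenvalues $a_i=1+O(\sqrt h)$. It follows that $\mathbb E_t(Y_t-\zeta_t)^2=o(1)$. We compute $\mathbb E_tY_t$ more precisely in three steps.

**Averaging over the new example.** In an eigenbasis of $P$, the second-moment matrix of $Px_t/|Px_t|$ is diagonal. Its entries are $a_ie_i$, where $e_i=\mathbb E[z_i^2/\sum_la_lz_l^2]$ for a standard Gaussian $z$. Swapping $z_i$ and $z_l$ shows that $e_i-e_l=O(\sqrt h/d^2)$. Since $\sum_ia_ie_i=1$,
$$\mathbb E_tY_t+1=\frac{d\,|P\hat x|^2}{\operatorname{tr}P^2}\Big(1+O\big(1/\sqrt{nd}\big)\Big).$$

**Removing the target.** Sherman–Morrison gives $P\hat x=P'\hat x/(1+b\,x^\top P'x)$ and $\|P-P'\|_*=O(d/n^2)$. Hence
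$$|P\hat x|^2=\big(1-2bd/t+o(h)\big)|P'\hat x|^2,\qquad \operatorname{tr}P^2=\big(1+O(1/n)\big)\operatorname{tr}P'^2 .$$

**Expanding the inverse.** We have $dP'^2/\operatorname{tr}P'^2=I-2V^\circ+R$, where $R$ is traceless and $\|R\|=O(h)$. The vector $\hat x$ is uniform on the sphere and independent of $R$. So $\hat x^\top R\hat x$ has second moment $O(h^2/d)=o(1/n)$. Also $\hat x^\top V\hat x=B_{t-1}/t+O(1/n)$, and $\operatorname{tr}V/d$ has $L^2$ norm $O(1/\sqrt{nd})$.

Since $h+n^{-1/2}=O(k^{-1/2})$, these steps give
$$\mathbb E_tY_t=-\frac{2(B_{t-1}+bd)}{t}+o(k^{-1/2})\quad\text{in }L^1,$$
uniformly in $t$. The martingale differences $Y_t-\zeta_t-\mathbb E_tY_t$ have variance $o(1)$. Therefore
$$Z=\sum_tw_t\Big(\frac{2(B_{t-1}+bd)}t-\zeta_t\Big)+o_P(\sqrt k).$$

Comparing a sum with its integral shows that, for $n\le t\le N$,
$$\sum_{t<i\le N}\frac{2w_i}{i}=w_t-\frac tn+O\Big(\frac k{n^2}\Big).$$
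At $t=n$ the main term is $\rho=\frac23(r^3-1)$. Expanding $B_{t-1}$ and collecting terms gives
$$Z=\rho\,(B_n+bd)-\sum_{t=n+1}^N\frac tn\,\zeta_t+o_P(\sqrt k).$$
By the central limit theorem, $Z$ is asymptotically normal with mean $b\rho d$ and variance $n(2\rho^2+\rho)=\Theta(k)$. Its squared signal-to-noise ratio is
$$\frac{\rho^2d^2}{n(2\rho^2+\rho)}=\frac{d^2}{2n}\cdot\frac{4r^3-4}{4r^3-1}.$$
So the threshold $\Phi^{-1}(1-\alpha)\sqrt{n(2\rho^2+\rho)}$ attains the claimed curve. ∎

## Appendix D: Proof of Theorem 3

Note that $hd=nh^2\ge kh^2\to\infty$.

### D.1 The attack

Put $K=\min(k,\lceil(h\eta)^{-1/2}\rceil)$. Then $Kh^2\to\infty$ and $K\eta/h\to0$. Run MoveDiff on the models with indices $\lfloor ik/K\rfloor$ for $i=0,\dots,K$, and answer IN if $S<-h^2/4$.

**The learner is close to least squares.** Draw $\theta^*\sim\mathcal N(0,\tau^2I)$, and let $\bar\theta_t$ be the posterior mean. Its risk $\mathbb E\operatorname{tr}(H_t+\tau^{-2}I)^{-1}$ increases to $R_t=d/(t-d-1)$ as $\tau\to\infty$. Choose $\tau$ so that it is at least $(1-\eta)R_t$ for all $n\le t\le2n$.

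The risk of any estimator is the Bayes risk plus its mean squared distance from $\bar\theta_t$. For $t=n+jm$ this gives
$$\mathbb E|f_j-\bar\theta_t|^2\le2\eta R_t,\qquad\mathbb E|\theta_t-\bar\theta_t|^2\le\eta R_t .$$
Hence $\mathbb E|f_j-\theta_t|^2=O(\eta h)$.

Let $\Theta$ be the $d\times K$ matrix of least-squares increments on the chosen subsequence, and let $\Theta+\Gamma$ be the learner's. Then
$$\|\Gamma\|_F^2=O_P(K\eta h)=o_P(h^2).\tag{4}$$

**The statistic for least squares.** Put $A=\Theta\Theta^\top$. For $t=n$ and $t=2n$,
$$\|P_t^\circ\|_F\le\|P_t\|\,\|H_t/t-I\|_F=O_P(h/\sqrt n)=o_P(h^2).$$
With Lemma 2, this gives $\operatorname{tr}A=O_P(h)$ and $\|A^\circ\|_F=o_P(h^2)$. So $\langle Q(x),A\rangle=o_P(h^2)$ if $b=0$.

Suppose $b=1$. Let $P_t'$ omit the target, and put $q=x^\top P_t'x=(1+o_P(1))\,d/(t-d)$. Sherman–Morrison gives
$$\langle Q(x),P_t\rangle=-\frac{q^2}{1+q}+\langle Q(x),P_t'\rangle+\frac{|x|^2}{d}\cdot\frac{|P_t'x|^2}{1+q}.$$
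The second term is $O_P(h/\sqrt n)$ by independence, and the third is $O_P(d/n^2)$. Both are $o_P(h^2)$. By Lemma 2,
$$\langle Q(x),A\rangle=-\frac{d^2}{n(n-d)}+\frac{d^2}{2n(2n-d)}+o_P(h^2)\le-\tfrac34h^2+o_P(h^2).$$

**The learner cannot remove the signal.** We have $S=\langle Q(x),A+E\rangle$, where $E=\Theta\Gamma^\top+\Gamma\Theta^\top+\Gamma\Gamma^\top$. Since $1/d=o(h)$,
$$\|\Theta\|^2\le\operatorname{tr}A/d+\|A^\circ\|_F=o_P(h^2).$$
Together with (4) and $\|\Theta\|_F^2=O_P(h)$, this yields
$$\|E\|_F\le2\|\Theta\|\|\Gamma\|_F+\|\Gamma\|_F^2=o_P(h^2),$$
$$\|E\|_*\le2\|\Theta\|_F\|\Gamma\|_F+\|\Gamma\|_F^2=o_P(h^{3/2}).$$
Lemma 5(a) now gives $\langle Q(x),E\rangle=o_P(h^2)$ for either $b$. So the accuracy is $1-o(1)$ on average over the prior, and hence at some $\theta^*$. ∎

### D.2 The defense

Put $K=(h\eta)^{-1/2}\ge1$, so that $\gamma=K/n$. Then $Kh^2\to0$. It follows that $h\to0$ and, since $nh^2\to\infty$, that $\gamma\to0$. The error $e_t=F_t-\theta_t$ starts at $e_n=0$ and satisfies
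$$e_t=(1-\gamma\xi_t^2)\,e_{t-1}+\xi_t\,(x_t/t-g_t).\tag{5}$$

**Risk.** By (1),
$$|x_t/t-g_t|\le\|I/t-P_{t-1}\|\,|x_t|+\|P_{t-1}\|^2|x_t|^3 .$$
By (F1) and (F2), this has second moment $O(h^2/n)$. Odd moments of $\xi_t$ vanish, so
$$\mathbb E|e_t|^2\le(1-2\gamma+3\gamma^2)\,\mathbb E|e_{t-1}|^2+O(h^2/n).$$
Hence $\mathbb E|e_t|^2=O(h^2/K)=O(\eta h\sqrt{h^3/\eta})=o(\eta h)$. Given the features, $e_t$ is a function of $\xi_{n+1},\dots,\xi_t$, which are independent of $\theta_t$ by Lemma 1. So the risk of $F_t$ is $R_t+\mathbb E|e_t|^2$, and the learner is $\eta$-optimal for large $n$.

**Privacy.** Let $\mathbb P$ be the true law of the features, the $\xi_t$, and $\theta_N$. These determine the outputs through (5) and
$$F_N=\theta_N+e_N,\qquad F_t-F_{t-1}=\frac{\xi_t}{t}\big(x_t-t\gamma\xi_te_{t-1}\big).$$
Define $\mathbb Q$ as follows. Draw $X_0$ from its true law. At each step, draw $\xi_t\sim\mathcal N(0,1)$ and then $x_t\sim\mathcal N(t\gamma\xi_te_{t-1},I)$. Finally draw $\theta_N\sim\mathcal N(\theta^*-e_N,I/N)$. Under $\mathbb Q$ the outputs are independent of $X_0$. The chain rule gives
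$$2\,\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_tt^2\gamma^2\,\mathbb E|e_{t-1}|^2+N\,\mathbb E|e_N|^2+\mathbb E\big[N\operatorname{tr}P_N-d+\log\det(H_N/N)\big].$$
The first two terms are $O(nKh^2)$. By Jensen's inequality the last is at most $Nd/(N-d-1)-d=O(nh^2)$. The total is $o(n)$, so Lemma 4 applies. ∎

## Appendix E: Proof of Theorem 4

Here $\theta_t$ is the minimizer of $L_t$, and $\delta_t=\theta_t-\theta_{t-1}$. We measure the statistic in the unit
$$s=kd^2/n^3=(k/n^2)\,hd .$$
As before, $hd\to\infty$, so $d\gg\sqrt n$. By (F1), with probability $1-o(1)$ we have $\|H_N\|\le Cn$ and $\max_i|x_i|^2\le Cd$. We use these bounds below.

**Step 1: linearizing an update.** Put
$$w_{it}=\ell''(\langle\theta_{t-1},x_i\rangle,y_i),\qquad J_t=\lambda nI+\sum_{i<t}w_{it}x_ix_i^\top,\qquad c_t=-\ell'(\langle\theta_t,x_t\rangle,y_t).$$
Optimality gives $\nabla L_{t-1}(\theta_{t-1})=0$ and $\nabla L_{t-1}(\theta_t)=c_tx_t$. By strong convexity, $|\delta_t|\le|x_t|/(\lambda n)$. By Taylor's theorem,
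$$c_tx_t=J_t\delta_t+\sum_{i<t}\rho_ix_i,\qquad|\rho_i|\le\langle x_i,\delta_t\rangle^2 .$$
Put $M_t=\max_{i<t}|\langle x_i,\delta_t\rangle|$. Then
$$|\delta_t-c_tJ_t^{-1}x_t|\le\frac{\|H_N\|}{\lambda n}\,M_t|\delta_t|\le CM_t\frac{\sqrt d}n .$$
Taking inner products with the $x_i$ gives $M_t\le\max_{i<t}|x_i^\top J_t^{-1}x_t|+ChM_t$.

The vector $x_t$ is sub-Gaussian and independent of $J_t^{-1}x_i$. A union bound and $h\to0$ therefore give $\max_tM_t=O_P(\sqrt{d\log n}/n)=o_P(h)$. Hence
$$\Big\|\sum_t\delta_t\delta_t^\top-\sum_tc_t^2J_t^{-1}x_tx_t^\top J_t^{-1}\Big\|_*=o_P(s).$$
By Lemma 5(a), this difference contributes $o_P(s)$ to $S$.

**Step 2: averaging over the new example.** Let $\mathbb E_t$ denote expectation over $(x_t,y_t)$ given the past and the target. The term $\langle Q(x),c_t^2J_t^{-1}x_tx_t^\top J_t^{-1}\rangle$ has conditional second moment $O(|x|^4/n^4)$. So replacing each such term by its conditional mean changes the sum by $O_P(\sqrt k\,d/n^2)=o_P(s)$.

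Write $\mathbb E_t[c_t^2x_tx_t^\top]=\bar c_tI+G_t$, where $\bar c_t=\mathbb E_tc_t^2\le1$. For symmetric $E$,
$$\langle G_t,E\rangle=\mathbb E_t\big[c_t^2(x_t^\top Ex_t-\operatorname{tr}E)\big]\le\sqrt\kappa\,\|E\|_F ,$$
so $\|G_t\|_F\le\sqrt\kappa$. Thus $\|\sum_tJ_t^{-1}G_tJ_t^{-1}\|_h=O(kn^{-2}(1+\sqrt{hd}))=o(s)$. By Lemma 5(a),
$$S=\sum_t\bar c_t\,\langle Q(x),J_t^{-2}\rangle+o_P(s).$$

**Step 3: expanding the inverse Hessian.** Write $J_t=a_tI+V_t$, where $a_t=\operatorname{tr}J_t/d\in[\lambda n,Cn]$ and $V_t=\sum_{i<t}w_{it}Q_i$. We have $\|V_t\|\le Cn$, and Lemma 5(b) gives $\max_t\|V_t\|_F=O_P(n\sqrt{hd})$. Applying Lemma 5(a) to $E=V_t^3$ gives
$$\|V_t^2\|_F^2=\langle V_t,V_t^3\rangle\le n\Lambda\big(\|V_t\|+\sqrt h\,\|V_t\|_F\big)\|V_t^2\|_F .$$
So $\max_t\|V_t^2\|_F=O_P(n^2(1+h\sqrt d))$.

Taylor's theorem, applied to the eigenvalues, gives $J_t^{-2}=a_t^{-2}I-2a_t^{-3}V_t+E_t$ with
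$$\|E_t\|_h\le Cn^{-4}\big(\|V_t^2\|_F+\sqrt h\,\|V_t\|_F^2\big)=O_P\Big(\frac{1+h\sqrt d+h^{3/2}d}{n^2}\Big)=o_P\Big(\frac sk\Big),$$
uniformly in $t$. Since $\langle Q(x),I\rangle=0$, Lemma 5(a) yields
$$\frac Ss=-\frac2{d^2}\Big\langle Q(x),\sum_l\omega_lQ_l\Big\rangle+o_P(1),\qquad \omega_l=\frac1k\sum_{t>\max(l,n)}\bar c_t\Big(\frac n{a_t}\Big)^3w_{lt}\in[0,\lambda^{-3}].$$

**Step 4: members and non-members.** If $b=0$, the first bound of Lemma 5(b) gives $S/s=O_P(\sqrt n/d)+o_P(1)=o_P(1)$.

If $b=1$, then $x=x_i$ for a uniform $i\le n$. By the second bound, the terms with $l\ne i$ contribute $O_P(\sqrt n/d)$. Also $\|Q_i\|_F^2=(1-1/d)|x_i|^4=(1+o_P(1))d^2$. So
$$S/s=-2\omega_i+o_P(1).$$

It remains to show that $1/\omega_i=O_P(1)$. Whenever $\|H_{t-1}\|\le Cn$, the optimality condition and $|\ell'|\le1$ give $|\theta_{t-1}|\le C$. Moreover,
$$|\langle\theta_t,x_t\rangle|\le|\langle\theta_{t-1},x_t\rangle|+|x_t|^2/(\lambda n).$$
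With conditional probability at least $1/2$ this is bounded by a constant. By admissibility, $\bar c_t$ is therefore bounded below by a positive constant.

Next, the average of $\langle\theta_{t-1},x_i\rangle^2$ over $i\le n$ and $t$ is $O(1)$. So for all but an $O(R^{-2})$ fraction of the $i$, we have $|\langle\theta_{t-1},x_i\rangle|\le R$ for at least half of the times $t$. For these $i$, admissibility bounds $\omega_i$ below by a positive constant depending on $R$. Letting $R$ grow gives $1/\omega_i=O_P(1)$.

The threshold $-\epsilon_ns$, with $\epsilon_n\to0$ slowly enough, therefore separates the two cases with probability $1-o(1)$. ∎
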